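# A Sharp Computational Threshold for Training One-Dimensional Variational Quantum Algorithms with Guiding States

Claude

*Autonomous unpublished manuscript*

## Abstract

A guiding state within trace distance $\delta$ of a ground state already predicts any normalized observable to within $2\delta$. Training a variational circuit on it is useful only if it lowers this error. We determine when that can be guaranteed in polynomial time in the model of Nguyen and Kieferová, for one-dimensional unitary circuits on $n$ qubits read out by a fixed average of geometrically local terms. For constant depth and block size, and at least $n^{2/3}$ samples, the worst-case threshold is $\delta=\Theta(n^{-1/3})$. A polynomial-time algorithm comes within $O(n^{-1/3})$ of the globally optimal root-mean-square error, with no assumption on the tangent kernel. For $\delta\le cn^{-1/3}$, it is NP-hard to distinguish data that one layer of single-qubit rotations fits exactly from data on which the untrained circuit is optimal. The hardness extends to all ancilla-free unitaries with light-cone radius $w\le n^{1-\varepsilon}$ when $\delta\le c(nw^2)^{-1/3}$. For constant depth and block size and $\delta\le cn^{-1/2}$, we also show that the lazy-training condition $\delta\lesssim n\lambda_{\min}$ is optimal up to a constant among all polynomial-time training algorithms, unless $\mathsf P=\mathsf{NP}$.

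## Introduction

Machine learning can spread the cost of many-body simulation over a family of Hamiltonians $H(x)$, by using solved instances to predict ground-state properties of new ones [1]. Nguyen and Kieferová [2] proposed a variational quantum algorithm (VQA) for this task. It applies a shallow alternating layered ansatz to a *guiding state*, which is $\delta$-close to the ground state, and then measures the observable of interest. By linearizing the circuit, they bound the training loss in terms of $\delta$ and the spectrum of the quantum neural tangent kernel. Their bounds improve as $\delta$ decreases.

The error of the untrained circuit improves too, since it is at most $2\delta$. A guarantee for training must therefore be compared with this baseline, which leads to our question:

> *For which $\delta$ can efficient training improve on the guiding state?*

Earlier results do not settle this. Lazy-training theorems [2–4] give convergence when the smallest kernel eigenvalue $\lambda_{\min}$ is large enough. Examples where linearization fails [5], or where poor local minima abound [6, 7], limit local optimizers but not other algorithms. Bittel and Kliesch [8] proved that training VQAs is NP-hard. Koh *et al.* [9] extended this to local minimization and asked which restrictions on observables and architectures restore tractability. Both reductions encode an arbitrary graph in a single expectation value. This route is closed for a constant-depth chain with a geometrically local observable, where one expectation value can be minimized by dynamic programming, as in [10, 11]. On the positive side, global optimization is efficient for a constant number of parameters [12], and shallow circuits can be learned from measurements of their individual output qubits [13]. In the model of [2] there are $\Omega(n)$ parameters, and each label is a single number.

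We answer the question up to constant factors, in the worst case, for constant depth and block size and geometrically local observables. Suppose that some circuit in the ansatz predicts perfectly and that $\delta\ge1/\mathrm{poly}(n)$. Then, unless $\mathsf{NP}\subseteq\mathsf{BQP}$, the smallest error that polynomial-time training can guarantee is

$$\Theta\big(\min\{\delta,\;n^{-1/3}\}\big).$$

A rough guiding state can thus be improved efficiently, while an accurate one in general cannot.

The lower bound (Theorem 1) is our main result. It holds for product ground states under weak depolarizing noise, and for arbitrary gates up to a given light-cone radius. Its proof uses passivity to force any short-range unitary to commit to a Boolean assignment. The matching upper bound (Theorem 2) solves a convex relaxation and splices the resulting circuits into one. The lower bound also tolerates a nonsingular kernel, which lets us determine how far the convergence theorem of [2] can be improved (Corollary 2).

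## Results

### Training with Guiding States

We use the setting of [2], with the observable local along the chain of qubits:

$$O=\frac1n\sum_{j=1}^nO_j,\qquad\|O_j\|_{\rm op}\le1,\qquad\operatorname{supp}O_j\subseteq\{j,\dots,j+k-1\}.\tag{1}$$

An input $x$ specifies a Hamiltonian $H(x)$ with ground state $\rho(x)$, and a guiding state with $\frac12\|\rho_0(x)-\rho(x)\|_1\le\delta$. The training set is a list of $M$ pairs $(x_i,y_i)$ with $y_i=\operatorname{Tr}[O\rho(x_i)]$. A unitary $U$ on the $n$ qubits has prediction and error

$$f_U(x)=\operatorname{Tr}[OU\rho_0(x)U^\dagger],\qquad\mathcal E(U)=\Big(\frac1M\sum_{i=1}^M\big(f_U(x_i)-y_i\big)^2\Big)^{1/2}.\tag{2}$$

The loss of [2] is $\mathcal E^2/2$. The untrained circuit satisfies $\mathcal E(I)\le2\delta$. We write $\mathcal E_{\mathcal D}$ when the average in (2) is taken over a distribution $\mathcal D$.

**Definition 1.** The ansatz $\mathrm{ALA}(n,m,p,L)$ has $L$ layers of blocks on $m$ consecutive qubits. Alternate layers are shifted by $m/2$ and have half-blocks at the ends. Each block is a product of $p$ Pauli rotations $e^{-i\theta P/2}$ with independent angles, so $U(\boldsymbol0)=I$. The ansatz is *admissible* if every qubit carries at least one single-qubit $Y$ rotation. Data are *realizable* if some $U(\boldsymbol\theta)$ has zero error.

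**Definition 2.** A unitary $U$ has *range* $w$ if, for every operator $A$, both $UAU^\dagger$ and $U^\dagger AU$ are supported within distance $w$ of the support of $A$.

Every circuit in $\mathrm{ALA}(n,m,p,L)$ has range $Lm$, and every nearest-neighbour circuit of depth $w$ has range $w$. As in [2], the tangent kernel is

$$K_{ii'}=\frac1M\big\langle\nabla_{\boldsymbol\theta}f(x_i),\nabla_{\boldsymbol\theta}f(x_{i'})\big\rangle.$$

We write $\lambda_{\min}$ for its smallest eigenvalue at $\boldsymbol\theta=\boldsymbol0$.

### Hardness of Improving the Guiding State

Below, $w,M,\delta,\mu$ are rational-valued functions of $n$, computable in time $\mathrm{poly}(n)$. Conditions on them need only hold for large $n$.

**Theorem 1 (Hardness).** *There is an absolute constant $c_0>0$ with the following property. Fix $\varepsilon>0$. Let $w$ be an integer with $1\le w\le n^{1-\varepsilon}$, let $M$ be a power of two with $n^\varepsilon\le M\le\mathrm{poly}(n)$, and let*

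$$0<\delta\le c_0\min\Big\{\frac Mn,\ \frac1{(nw^2)^{1/3}}\Big\}.\tag{3}$$

*Suppose that either $\mu=0$, or $M\le c_0n/w$ and $0<\mu\le c_0/(Mw)$. Consider instances with $k=3$ and $\mathcal E(I)\ge\delta/10$, in which $n\lambda_{\min}\ge\mu$ for every admissible ansatz. It is NP-hard to distinguish the following cases.*

- **Yes:** *some product of single-qubit $Y$ rotations has $\mathcal E=0$.*
- **No:** *every unitary of range $w$ has $\mathcal E(U)\ge\mathcal E(I)-60\mu$.*

*This holds even when $O$ is diagonal with two-body terms, $H(x)$ is a sum of single-qubit terms with gap $2$, and $\rho_0(x)=(1-\delta)\rho(x)+\delta I/2^n$.*

For $\mu=0$ the two cases are as far apart as possible: training removes either all of the error or none of it. The No case covers every choice of gates, initialization and optimizer. At $\delta=1/n$, or at the scaling $\delta=1/n^2$ used in the experiments of [2], it covers all nearest-neighbour circuits of depth $n^{1-\varepsilon}$.

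### Matching Guarantees

Above the threshold, the circuit can be trained globally.

**Algorithm 1 (Relax and splice).**

1. Estimate the local marginals of the training guiding states, and restrict the angles to a fine grid.
2. Minimize the loss over convex combinations of the circuits' prediction vectors by the Frank–Wolfe method. Solve each linear subproblem by dynamic programming along the chain.
3. Cut the chain into intervals. On each interval, copy the angles of one circuit from the combination, chosen as in Lemma 3.

**Theorem 2 (Global training).** *Let $O$ satisfy (1) and put $\ell=Lm+k$. Suppose the labels are given, along with the marginals of the guiding states on intervals of $2\ell$ qubits, to trace-norm error $1/n$. Then Algorithm 1 returns angles $\hat{\boldsymbol\theta}$ for $\mathrm{ALA}(n,m,p,L)$ with*

$$\mathcal E(U(\hat{\boldsymbol\theta}))\le\min_{\boldsymbol\theta}\mathcal E(U(\boldsymbol\theta))+O\Big(\min\Big\{\Big(\frac\ell n\Big)^{1/3},\ \frac{M\ell\log n}n\Big\}\Big).$$

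*Steps 2 and 3 are classical and deterministic, and take time $(nM)^{\mathrm{poly}(m,p,L,k)}$.*

Pauli measurements on $2^{O(\ell)}\mathrm{poly}(n,\log M)$ copies of each guiding state supply these marginals with high probability. Together, the two theorems locate the threshold.

**Corollary 1 (Threshold).** *Fix an admissible ansatz with constant $m,p,L$, fix $k\ge3$, and let $\delta\ge1/\mathrm{poly}(n)$. A learner receives labelled samples from a realizable distribution $\mathcal D$ and copies of their guiding states, and returns angles. There is a polynomial-time learner that achieves $\mathcal E_{\mathcal D}=O(\min\{\delta,n^{-1/3}\})$ with high probability. For some constant $c>0$, no polynomial-time quantum learner achieves $\mathcal E_{\mathcal D}\le c\min\{\delta,n^{-1/3}\}$ with probability $2/3$ on all such problems, unless $\mathsf{NP}\subseteq\mathsf{BQP}$.*

When $m,p,L,k=O(\log n)$, as in [2], the error scales in Theorems 1 and 2 differ by a polylogarithmic factor, and Algorithm 1 runs in quasi-polynomial time.

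We now turn to the kernel. For an observable with $n$ terms, Theorem 1 of [2] bounds the loss after $t$ steps of size $\eta$ by

$$\tilde O\Big(\sum_j(1-\eta\lambda_j)^{2t}\delta^2+\frac{\eta^2t^2\delta^3}{n^2}\Big).$$

The first term is small compared with $\delta^2$ only when $\eta t\gtrsim1/\lambda_{\min}$. The bound therefore certifies an improvement only for $\delta\lesssim(n\lambda_{\min})^2$. A standard path-length argument [14, 15] removes the square. We record it because Theorem 1 matches it.

**Theorem 3 (Gradient descent).** *Suppose that each $U(\boldsymbol\theta)^\dagger O_jU(\boldsymbol\theta)$ depends on at most $d$ angles and that each angle affects at most $d$ of these operators. Let $n\lambda_{\min}\ge\mu>0$. Exact gradient descent on $\mathcal E^2/2$, started at $\boldsymbol0$ with $\eta=n/(3d^2)$, has errors*

$$\mathcal E_t\le\max\Big\{\mathcal E(I)-\frac\mu{8d^2},\ e^{-\mu t/(24d^2)}\mathcal E(I)\Big\}.$$

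*Moreover, $n\lambda_{\min}\le d^2/M$ on every instance.*

Here $d=\mathrm{poly}(m,p,L,k)$. For constant $d$ and $w$, the last statement shows that the restriction $\mu\lesssim1/M$ in Theorem 1 costs only a constant.

**Corollary 2 (Three regimes).** *Fix the ansatz and $k$ as in Corollary 1. There are constants $c,C>0$ such that the following holds whenever $M$ is a power of two, $n^\varepsilon\le M\le cn$ and $0<\mu\le c/M$. On realizable training sets with $n\lambda_{\min}\ge\mu$, reaching $\mathcal E\le\delta/100$ has this complexity:*

| Guiding error | Complexity |
|---|---|
| $\delta\le c\mu$ | $O(1/\mu)$ exact gradient steps |
| $1200\mu\le\delta\le c\min\{M/n,\ n^{-1/3}\}$ | NP-hard |
| $\delta\ge C\min\{(M\log n)/n,\ n^{-1/3}\}$ | polynomial time, by Algorithm 1 |

Take $M\asymp\sqrt n$ and $\mu=\delta/1200$. The middle row then applies to every $\delta$ below a constant times $n^{-1/2}$. In this range, the condition $\delta\lesssim(n\lambda_{\min})^2$ of [2] can be relaxed to $\delta\lesssim n\lambda_{\min}$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time training algorithm relaxes it by more than a further constant.

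## Discussion

The exponent $1/3$ comes from two competing costs. Suppose that a mixture of circuits is imitated by cutting the chain into $N$ intervals and using one circuit on each. The choices leave a rounding error of order $N^{-1/2}$, and the cuts add an error of order $N/n$. These balance at $N=n^{2/3}$. Theorem 1 shows that, in the worst case, avoiding both costs is NP-hard.

Our hard instances are physically trivial: the ground states are products and all labels coincide. As in [8], the difficulty comes entirely from training. It depends on the predictor being an ancilla-free unitary followed by a prescribed measurement, as it is in [2]. A trainable classical readout escapes the bound, since linear regression on local Pauli expectations fits at least as well as any constant-depth circuit. Our results give a complexity-theoretic reason to include such a readout when the guiding state is accurate.

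Several questions remain. A logarithmic gap separates Theorems 1 and 2 for $M\ll n^{2/3}$. Our reduction uses mixed guiding states and a specially chosen observable, and its perfect solution uses angles equal to $\pi$. It says nothing about typical instances, such as the Heisenberg models of [2]. It would be interesting to find the threshold for the magnetization, or when a good circuit is promised to lie near the identity.

## Methods

### Notations

For $v\in\mathbb R^M$ we write $\|v\|=(M^{-1}\sum_iv_i^2)^{1/2}$. We denote its mean by $\bar v$ and its standard deviation by $\operatorname{sd}(v)$, so that $\|v\|^2=\bar v^2+\operatorname{sd}(v)^2$. The vector norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are unnormalized. We write $\Pi_j=|1\rangle\langle1|_j$.

### Rigidity of Short-Range Unitaries

A *memory cell* is an interval of $2w+3$ qubits. Its centre $c$ is a *data qubit*, and its other qubits are *spins*. Its energy is

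$$h_c=5\sum_{\langle j,j'\rangle}(\Pi_j-\Pi_{j'})^2+(4\Pi_c-1)\Pi_{c+1}.\tag{4}$$

The sum runs over the $2w+1$ pairs of consecutive spins, including the pair $(c-1,c+1)$.

Given $U$, let $|\psi_a\rangle=U\big(|a\rangle_c|0\cdots0\rangle\big)$ for $a\in\{0,1\}$, and let $E_{aa'}=\langle\psi_a|h_c|\psi_{a'}\rangle$. The *cost* and *response* of the cell are

$$e_c=\tfrac14(3E_{00}+E_{11}),\qquad\zeta_c=\tfrac14(E_{11}-E_{00}).$$

If the data qubit starts in $\sqrt{1-q}\,|0\rangle\pm\sqrt q\,|1\rangle$ with $q=(1+\kappa)/4$, the output energy is

$$e_c+\kappa\zeta_c\pm2\sqrt{q(1-q)}\operatorname{Re}E_{01}.\tag{5}$$

The identity has cost $0$ and response $0$. Flipping all spins has cost $0$ and response $1$. The next lemma shows that no other response is free.

**Lemma 1.** *Let $U$ have range $w$, and let $\beta_\pm=\langle0^n|U^\dagger\Pi_{c\pm(w+1)}U|0^n\rangle$. Then*

$$|\zeta_c-\beta_-|\le e_c,\qquad\beta_-(1-\beta_+)+\beta_+(1-\beta_-)\le e_c.$$

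The first inequality is a local form of passivity [16]: a unitary cannot send two orthogonal inputs to the same low-energy state. The second uses the independence of distant outputs, which also underlies known limits of shallow circuits on Ising chains [17].

A *segment* is a row of $s$ memory cells in which neighbouring cells share an end spin. Each segment stores one bit, up to an error controlled by the cost.

**Lemma 2.** *Let $U$ have range $w$ and consider $N$ disjoint segments. Let $z_v$ be the mean response in segment $v$, and let $D\ge0$ be the total cost of all cells. There is $b\in\{0,1\}^N$ with*

$$\|z-b\|_1\le3D,\qquad\|z-b\|_2\le\sqrt{2D}+D/s.$$

### Splicing of Circuits

**Lemma 3.** *Let $F(\boldsymbol\theta)=\sum_{j=1}^BG_j(\vartheta_j,\vartheta_{j+1})\in\mathbb R^M$ with $\|G_j\|\le g$, where $\boldsymbol\theta=(\vartheta_1,\dots,\vartheta_B)$ and $\vartheta_{B+1}$ is fixed. Suppose a convex combination $F_*=\sum_a\pi_aF(\boldsymbol\theta^a)$ is given, with its weights and summands listed as rationals. One can find in polynomial time a point $\boldsymbol\theta$ with*

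$$\|F(\boldsymbol\theta)-F_*\|\le4g\min\{B^{2/3},\ M\log_2(2B)\}.$$

Both rounding procedures adapt the necklace-splitting algorithms of Alon and Graur [18], whose online bounds also feature the exponent $2/3$. For sums without coupling between neighbours, Dubois-Taine and d'Aspremont [19] combined Frank–Wolfe with Shapley–Folkman rounding.

### Proofs of Hardness and Global Training

For Theorem 1 we write a gap satisfiability problem as a homogeneous linear system in Boolean unknowns, with one segment per unknown. The untrained circuit stores the zero solution. A satisfying assignment gives a second solution, which cancels the bias caused by the noise. The samples contain Hadamard combinations of the equations, so the variance of the residual measures their violation. This use of a Hadamard matrix follows Charikar, Newman and Nikolov [20]. The mean of the residual contains the cost $D$, so non-Boolean solutions are penalized too. Additional cells make the kernel nonsingular.

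For Theorem 2, light cones put the prediction vector in the form required by Lemma 3, with $B\asymp n/\ell$ and $g\asymp\ell/n$. Complete proofs are in Supplementary Notes 1–4.

---

# Supplementary Information

## Supplementary Note 1: Proofs of Lemmas 1 and 2

**Lemma SI.1.** *Let $U$ have range $w$, let $|\psi_a\rangle=U(|a\rangle_c|0\cdots0\rangle)$, and let $J=\{c-w,\dots,c+w\}$. For every unit vector $\phi$ on $J$ and every projector $Q$ supported outside $J$,*

$$\sum_{a=0}^1\langle\psi_a|\,\big(|\phi\rangle\langle\phi|\otimes Q\big)\,|\psi_a\rangle\le\langle\psi_0|Q|\psi_0\rangle=\langle\psi_1|Q|\psi_1\rangle.$$

*Proof.* The equality holds because $U^\dagger QU$ acts trivially on $c$. The projectors $P_a=U|a\rangle\langle a|_cU^\dagger$ are supported on $J$, sum to the identity, and satisfy $P_a\psi_a=\psi_a$. Hence

$$\|(\langle\phi|\otimes Q)\psi_a\|_2^2=\|(\langle\phi|P_a\otimes I)\,Q\psi_a\|_2^2\le\langle\phi|P_a|\phi\rangle\,\langle\psi_0|Q|\psi_0\rangle.$$

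Summing over $a$ proves the claim. ∎

*Proof of Lemma 1.* Measure the cell in the computational basis, and let $\sigma_\pm$ be the values of its end spins. Let $\mathcal A$ be the event that all spins equal $1$ and the data qubit equals $0$. Define a random variable $W$ by

$$h_c=3\sigma_--4\cdot\mathbf1_{\mathcal A}+W.$$

If all spins agree, (4) gives $W=0$. Otherwise $W\ge5-1-3=1$. Thus $W\ge\mathbf1[\sigma_-\ne\sigma_+]$.

Let $\alpha_a$ be the probability of $\mathcal A$ in $\psi_a$, and let $W_a\ge0$ be the mean of $W$ in $\psi_a$. Apply Lemma SI.1 with $Q=\Pi_{c-w-1}$ and with $\phi$ the basis state that $\mathcal A$ prescribes on $J$. It shows that $\sigma_-$ has mean $\beta_-$ in both states, and that $\Delta:=\beta_--\alpha_0-\alpha_1\ge0$. From $E_{aa}=3\beta_--4\alpha_a+W_a$ we obtain

$$e_c=3\Delta+2\alpha_1+\tfrac34W_0+\tfrac14W_1,\qquad\beta_--\zeta_c=\Delta+2\alpha_1+\tfrac14(W_0-W_1).$$

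Comparing terms gives the first inequality.

The end spins are at distance $2w+2$, so their light cones are disjoint and avoid $c$. Since the input is a product state, $\sigma_-$ and $\sigma_+$ are independent in each $\psi_a$, with means $\beta_\pm$. Hence $W_a\ge\beta_-(1-\beta_+)+\beta_+(1-\beta_-)$ for both $a$, which gives the second inequality. ∎

*Proof of Lemma 2.* Let $D_v$ be the cost of segment $v$, and let $\beta_0,\dots,\beta_s$ be the probabilities of Lemma 1 at its successive end spins. For $\beta,\beta'\in[0,1]$,

$$\beta(1-\beta')+\beta'(1-\beta)\ge\max\big\{|\beta-\beta'|,\ \min(\beta,1-\beta)\big\}.$$

Let $b_v$ be a bit nearest to $\beta_0$. By Lemma 1, $|\beta_0-b_v|\le D_v$ and $|\beta_j-\beta_0|\le D_v$ for all $j$. The average $\hat\beta_v=s^{-1}\sum_{j<s}\beta_j$ therefore satisfies

$$|\hat\beta_v-b_v|\le\min\{1,2D_v\},\qquad|z_v-\hat\beta_v|\le D_v/s.$$

Summing over segments gives $\|\hat\beta-b\|_2^2\le\|\hat\beta-b\|_1\le2D$ and $\|z-\hat\beta\|_2\le\|z-\hat\beta\|_1\le D/s$. The triangle inequality completes the proof. ∎

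## Supplementary Note 2: Proof of Theorem 1

We use the following result of Feige [21]. Consider formulas with three distinct variables in each clause and each variable in exactly five clauses. For an absolute constant $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least a fraction $\gamma$ of the clauses. We set $c_0=10^{-8}\gamma$.

Put $\Theta=\min\{M,(n/w)^{2/3}\}\ge n^{2\varepsilon/3}$, so that (3) reads $n\delta\le c_0\Theta$. Given a formula, choose $n$ polynomially large. Take disjoint copies of the formula so that the number $\nu$ of variables lies in $[\Theta/200,\Theta/100]$. This preserves both cases.

### The linear system

For each variable $u$, introduce two literal unknowns $z_u,z_{\bar u}$ and a *switch* $z_u^\circ$. For each clause $C$, introduce two slack unknowns $z_{C,1},z_{C,2}$. There are $N=19\nu/3$ unknowns in all. Let $\tau(z)=\nu^{-1}\sum_uz_u^\circ$, and let $A$ be the matrix of the $11\nu/3$ linear forms

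$$z_u^\circ-\tau(z),\qquad z_u+z_{\bar u}-\tau(z),\qquad\sum_{l\in C}z_l-z_{C,1}-z_{C,2}-\tau(z).$$

Every row and column of $A$ has absolute sum at most $6$, so $\|A\|_{\rm op}\le6$.

**Lemma SI.2.** *If the formula is satisfiable, some $b\in\{0,1\}^N$ has $Ab=0$ and $\tau(b)=1$. If it is far, every $b\in\{0,1\}^N$ has $\|Ab\|_2^2\ge\gamma\nu\,\tau(b)/12$.*

*Proof.* In the first case, set all switches to $1$ and the literals to a satisfying assignment. In each clause, let the slacks sum to one less than the number of true literals.

In the second case, write $\tau=\tau(b)\in[0,1]$. If $\tau\le1/2$, the forms of the first kind contribute $\nu\tau(1-\tau)\ge\nu\tau/2$.

Suppose $\tau>1/2$. Each form equals an integer minus $\tau$. Call it bad if that integer is not $1$; a bad form has absolute value at least $1/2$. If the assignment $u\mapsto b_u$ violates a clause, then either the clause's form is bad, or the second form of one of its variables is bad. At least $5\gamma\nu/3$ clauses are violated, and each bad form accounts for at most five of them. So there are at least $\gamma\nu/3$ bad forms, and $\|Ab\|_2^2\ge\gamma\nu/12$. ∎

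### The observable

Place $N$ disjoint segments in the first half of the chain, one for each unknown. Take $s$ to be the largest integer with $N(s(2w+2)+1)\le n/2$. The value $\lceil\sqrt\nu\rceil$ is allowed, since it uses at most $70w\nu^{3/2}\le0.07n$ qubits. By maximality,

$$s\ge\sqrt\nu,\qquad Ns(2w+2)\ge n/4.\tag{S1}$$

If $\mu>0$, place $R$ disjoint *probe cells* in the second half. A probe cell is an interval $J$ of $2w+1$ qubits, with a data qubit $c$ at its centre and energy $h_c=\sum_{j\in J}\Pi_j$. Take $R$ to be the largest multiple of $M$ with $R(2w+1)\le n/2$. Since $M\le n/(6w)$, we have $R\ge n/(12w)$. Put

$$\omega=150n\mu,\qquad q=\omega M/R\le1800\mu Mw\le1/4.$$

If $\mu=0$, put $R=q=\omega=0$.

Let $h$ be the sum of the energies of all cells, and let $O=h/(5n)$. Assigning each term to its leftmost qubit puts $O$ in the form (1) with $k=3$.

Let $T=2^{-n}\operatorname{Tr}h$. Each of the at most $n$ terms contributes at most $5/2$ to $T$. A memory cell contributes $5w+3\ge2(2w+2)$, and a probe cell contributes more than $q$. By (S1), $n/2\le T-qR\le5n/2$. Since $\delta\le1/2$,

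$$\Lambda:=\frac{\delta(T-qR)}{1-\delta}\le5n\delta\le10^{-5}\gamma\nu.\tag{S2}$$

### The samples

Index the samples by $i=(r,\pm)$ with $1\le r\le M/2$. Let $V$ consist of $11\nu/3$ non-constant columns of the Sylvester–Hadamard matrix of order $M/2$. Define

$$\kappa_{rv}=\frac{(VA)_{rv}}{12}-\frac\Lambda{s\nu}\mathbf1[v\text{ is a switch}]\in[-1,1].$$

Let $V'$ be the Sylvester–Hadamard matrix of order $M$. Assign a column $j(c)$ of $V'$ to each probe cell, using each column $R/M$ times. Sample $i=(r,\pm)$ has the following product ground state $\Psi_i$.

- Each data qubit of segment $v$ is in $\sqrt{1-q_{rv}}\,|0\rangle\pm\sqrt{q_{rv}}\,|1\rangle$, where $q_{rv}=(1+\kappa_{rv})/4$.
- The data qubit of probe cell $c$ is in $\sqrt{1-q}\,|0\rangle+V'_{i,j(c)}\sqrt q\,|1\rangle$.
- All other qubits are in $|0\rangle$.

For suitable angles $x_j$, this is the unique ground state of $H(x)=-\sum_j(\cos x_j\,Z_j+\sin x_j\,X_j)$, which has gap $2$. We specify it by its signs and rational squared amplitudes, so the reduction takes polynomial time. The guiding state is $(1-\delta)|\Psi_i\rangle\langle\Psi_i|+\delta I/2^n$, which is within trace distance $\delta$.

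Every label equals $qR/(5n)$. Hence

$$f_U(x_i)-y_i=\frac{1-\delta}{5n}\,\varrho_i,\qquad\varrho_i:=\Lambda+\langle\Psi_i|U^\dagger hU|\Psi_i\rangle-qR.\tag{S3}$$

For $U=I$ we have $\varrho_i=\Lambda$, so $\mathcal E(I)=\delta(T-qR)/(5n)\ge\delta/10$.

Now let $U$ have range $w$. Every data qubit is farther than $w$ from all cells except its own. So $U^\dagger h_cU$ acts on no data qubit other than $c$, and (5) applies to each memory cell. With $z$ and $D$ as in Lemma 2, summing over cells gives

$$\varrho_{(r,\pm)}=\Lambda\big(1-\tau(z)\big)+D+\frac s{12}(VAz)_r\pm\chi_r+\Gamma_{(r,\pm)}.\tag{S4}$$

Here $\chi_r$ collects the off-diagonal terms of (5), and $\Gamma_i$ is the output energy of the probe cells minus $qR$.

### The kernel

At $\boldsymbol\theta=\boldsymbol0$, the derivative of $f(x_i)$ with respect to a $Y$ rotation on the data qubit of probe cell $c$ is

$$\frac{1-\delta}{5n}\sqrt{q(1-q)}\,V'_{i,j(c)}.$$

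The rows of $V'$ are orthogonal, and the other angles add a positive semidefinite matrix to $K$. For every admissible ansatz, therefore,

$$\lambda_{\min}\ge\frac{(1-\delta)^2(1-q)\,\omega}{25n^2}\ge\frac{3\omega}{400n^2}\ge\frac\mu n.$$

### The Yes case

Take $b$ from Lemma SI.2, and apply $e^{-i\pi Y/2}$ to every spin in the segments with $b_v=1$. Each cell of segment $v$ then has $E=\operatorname{diag}(-b_v,3b_v)$. Thus $z=b$, and $D$, $\chi$ and $\Gamma$ vanish. By (S4), $\varrho=0$.

### The No case

We first bound what the probe cells can contribute.

**Lemma SI.3.** *For every $U$ of range $w$, there is $\Xi\ge0$ with $\bar\Gamma\ge\Xi-\omega$ and $\operatorname{sd}(\Gamma)\le3(\Xi+\omega)$.*

*Proof.* If $\mu=0$, take $\Xi=0$. Otherwise define the matrix $E$ of a probe cell as for a memory cell. The cell contributes $\xi_c+V'_{i,j(c)}o_c$ to $\Gamma_i$, where

$$\xi_c=(1-q)E_{00}+qE_{11}-q,\qquad o_c=2\sqrt{q(1-q)}\operatorname{Re}E_{01}.$$

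We have $h_c\succeq I-|0\cdots0\rangle\langle0\cdots0|_J\succeq0$. So $E\succeq0$, and Lemma SI.1 with $Q=I$ gives $E_{00}+E_{11}\ge1$. It follows that $\xi_c\ge(1-2q)E_{00}\ge0$. Since $q\le1/4$, we get $(1-q)E_{00}\le\frac32\xi_c$. Also $qE_{11}\le q+\xi_c$. Combining these with $|E_{01}|^2\le E_{00}E_{11}$ yields

$$o_c^2\le6\xi_c(q+\xi_c).$$

The cells assigned to the constant column contribute an amount independent of $i$. This amount is at least $-qR/M=-\omega$, because energies are nonnegative.

Let $\Xi$ be the sum of $\xi_c$ over the remaining cells. Their columns have mean zero, so $\bar\Gamma\ge\Xi-\omega$. By orthogonality of the columns and the Cauchy–Schwarz inequality,

$$\operatorname{sd}(\Gamma)^2=\sum_{j\text{ non-constant}}\Big(\sum_{c:\,j(c)=j}o_c\Big)^2\le6\,\Xi\,(\omega+\Xi).\qquad∎$$

Now suppose that the formula is far. Take $b$ from Lemma 2 and write $\tau=\tau(b)\in[0,1]$. Then $\tau(z)\le\tau+3D/\nu$, and $3\Lambda/\nu\le1/2$ by (S2). The third and fourth terms of (S4) have mean zero, so

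$$\bar\varrho\ge\Lambda-\Lambda\tau+D/2+\Xi-\omega.\tag{S5}$$

*Case 1: $\Lambda\tau\le D/2+\Xi+\omega$.* Then (S5) gives $\|\varrho\|\ge\bar\varrho\ge\Lambda-2\omega$.

*Case 2: $D/2+\Xi+\omega<\Lambda\tau$.* Then (S5) gives $\bar\varrho\ge\Lambda(1-2\tau)$, and hence

$$\bar\varrho^2\ge2\Lambda\bar\varrho-\Lambda^2\ge\Lambda^2(1-4\tau).\tag{S6}$$

We also have $D\le2\Lambda\tau\le\nu\le s^2$, so Lemma 2 gives $\|z-b\|_2\le3\sqrt D$. By Lemma SI.2 and (S2),

$$\|Az\|_2\ge\sqrt{\gamma\nu\tau/12}-18\sqrt{2\Lambda\tau}\ge\tfrac15\sqrt{\gamma\nu\tau}.$$

As vectors indexed by $(r,\pm)$, the third and fourth terms of (S4) are orthogonal. The third has norm $\frac s{12}\|Az\|_2$. Therefore, by Lemma SI.3, (S1) and (S2),

$$\operatorname{sd}(\varrho)\ge\frac s{12}\|Az\|_2-\operatorname{sd}(\Gamma)\ge\frac{\nu\sqrt{\gamma\tau}}{60}-3\Lambda\tau\ge2\Lambda\sqrt\tau.$$

Together with (S6), this gives $\|\varrho\|^2\ge\Lambda^2$.

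In both cases $\|\varrho\|\ge\Lambda-2\omega$. By (S3),

$$\mathcal E(U)\ge\mathcal E(I)-\frac{2\omega}{5n}=\mathcal E(I)-60\mu.\qquad∎$$

## Supplementary Note 3: Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* For an interval $J\subseteq\{1,\dots,B\}$, put $F_J^a=\sum_{j\in J}G_j(\vartheta_j^a,\vartheta_{j+1}^a)$. Partition $\{1,\dots,B\}$ into intervals using $S$ cuts. Choose an index $a_J$ for each interval, and let $\boldsymbol\theta$ agree with $\boldsymbol\theta^{a_J}$ on $J$. Only the summand that crosses a cut can change, so

$$\Big\|F(\boldsymbol\theta)-\sum_JF_J^{a_J}\Big\|\le2gS.\tag{S7}$$

*First bound.* Use intervals of length $\lceil B^{1/3}\rceil$, with the last possibly shorter, so that $S\le B^{2/3}$. Draw the $a_J$ independently from $\pi$. Then

$$\mathbb E\Big\|\sum_JF_J^{a_J}-F_*\Big\|^2\le\sum_J(g|J|)^2\le2g^2B^{4/3}.$$

The method of conditional expectations attains this bound deterministically. Adding (S7) gives error at most $4gB^{2/3}$.

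*Second bound.* We maintain a partition and probability vectors $\pi^J$ satisfying

$$\sum_J\sum_a\pi_a^JF_J^a=F_*.\tag{S8}$$

Start with a single interval carrying the weights $\pi$. Call $J$ fractional if $\pi^J$ is not a point mass.

In each round, halve every fractional interval of length greater than one, and give both halves its weights. Let $S'$ be the number of fractional intervals now present. Keeping all other weights fixed, move their weights to a vertex of the polytope defined by nonnegativity, the $S'$ normalizations and the $M$ equations (S8). Such a vertex is found by linear programming and has at most $S'+M$ nonzero entries. Each interval needs at least one, so at most $M$ intervals remain fractional.

Each round thus adds at most $M$ cuts. After $\lceil\log_2B\rceil$ rounds, all fractional intervals have length one. Choosing their indices arbitrarily changes the sum in (S8) by at most $2gM$. With (S7), the total error is at most $2gM(\lceil\log_2B\rceil+1)\le4gM\log_2(2B)$. ∎

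*Proof of Theorem 2.* We may assume $\ell\le n$. Divide the chain into $B=\lceil n/(2\ell)\rceil\le n/\ell$ windows of $2\ell$ qubits, with the last possibly shorter. Let $\vartheta_j$ contain the angles of the blocks whose leftmost qubit lies in window $j$.

The blocks that affect $U^\dagger O_uU$ lie in $[u-Lm,\ u+k-1+Lm]$, which has at most $2\ell$ sites. Assign the term $O_u$ to the window containing $\max\{1,u-Lm\}$. Its expectation then depends only on the angles of that window and the next, and each window receives at most $3\ell$ terms. So the prediction vector $F(\boldsymbol\theta)=(f_{U(\boldsymbol\theta)}(x_i))_i$ has the form of Lemma 3, with $g=3\ell/n$.

Each term depends on at most $d=\mathrm{poly}(m,p,L,k)$ angles, and is $1$-Lipschitz and $2\pi$-periodic in each. Restricting the angles to a grid of spacing at most $1/(nd)$ therefore raises the optimal error by at most $1/n$. Each $\vartheta_j$ now takes $n^{\mathrm{poly}(m,p,L,k)}$ values.

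Using the marginals, tabulate each term on the grid by a rational number in $[-1,1]$, to accuracy $2/n$. Round the label vector $\boldsymbol y$ in the same way. This changes all errors by $O(1/n)$, and from now on $F$ denotes the tabulated map.

Any linear functional of $F(\boldsymbol\theta)$ is a sum of functions of the pairs $(\vartheta_j,\vartheta_{j+1})$, so dynamic programming minimizes it exactly. We can therefore run Frank–Wolfe on $\|v-\boldsymbol y\|^2$ over the convex hull of the grid values of $F$. This hull has diameter at most $2$, so after $t$ steps the objective exceeds its minimum by at most $16/(t+2)$ [22, Theorem 1]. After $n^2$ steps we have a convex combination $F_*$ of at most $n^2+1$ grid values with

$$\|F_*-\boldsymbol y\|\le\min_{\boldsymbol\theta}\mathcal E(U(\boldsymbol\theta))+O(1/n).$$

Applying Lemma 3 to $F_*$ returns a grid point with the claimed error. ∎

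## Supplementary Note 4: Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* By the parameter-shift rule, all first and second partial derivatives of $\operatorname{Tr}[O_jU\rho_0U^\dagger]$ have absolute value at most $1$. Let $\mathcal N_j$ be the set of angles on which this term depends. For all vectors $u,v$, Cauchy–Schwarz gives

$$|\nabla f\cdot u|\le\frac1n\sum_j\|u_{\mathcal N_j}\|_1\le\frac d{\sqrt n}\|u\|_2,$$

$$|u^\top\nabla^2f\,v|\le\frac1n\sum_j\|u_{\mathcal N_j}\|_1\|v_{\mathcal N_j}\|_1\le\frac{d^2}n\|u\|_2\|v\|_2.$$

The first bound gives $\operatorname{Tr}K\le d^2/n$, and hence $n\lambda_{\min}\le d^2/M$.

Put $\boldsymbol\varphi=\boldsymbol\theta/\sqrt n$. Let $\mathcal J$ be the Jacobian of the prediction vector with respect to $\boldsymbol\varphi$, as a map into $(\mathbb R^M,\|\cdot\|)$. Then $\|\mathcal J\|_{\rm op}\le d$, the map $\mathcal J$ is $d^2$-Lipschitz, and $\mathcal J\mathcal J^*=nK$. Since $\mathcal E\le2$, the loss $\mathcal L=\mathcal E^2/2$ is $3d^2$-smooth in $\boldsymbol\varphi$. The iteration is gradient descent in $\boldsymbol\varphi$ with step $1/(3d^2)$. Hence the loss never increases, and

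$$\mathcal E_t(\mathcal E_t-\mathcal E_{t+1})\ge\mathcal L_t-\mathcal L_{t+1}\ge\tfrac12\|\boldsymbol\varphi_{t+1}-\boldsymbol\varphi_t\|_2\,\|\nabla\mathcal L_t\|_2.$$

While $\|\boldsymbol\varphi_t\|_2\le\sqrt\mu/(2d^2)$, we have $\|\nabla\mathcal L_t\|_2\ge\frac12\sqrt\mu\,\mathcal E_t$. Therefore

$$\mathcal E_t-\mathcal E_{t+1}\ge\frac{\sqrt\mu}4\|\boldsymbol\varphi_{t+1}-\boldsymbol\varphi_t\|_2\ge\frac\mu{24d^2}\,\mathcal E_t.$$

If the iterates stay in this ball up to time $t$, the exponential bound follows. If they leave it, summing the first inequality up to the exit shows that the error has fallen by at least $\mu/(8d^2)$. ∎

The Lipschitz bound also shows that moving the initial point to $\boldsymbol\theta$ changes $\sqrt{n\lambda_{\min}}$ by at most $d^2\|\boldsymbol\theta\|_2/\sqrt n$. For the narrow Gaussian initialization of [2], this is $\tilde O(\delta/n)$ with high probability.

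*Proof of Corollary 1.* If $\delta\le n^{-1/3}$, return $\boldsymbol\theta=\boldsymbol0$, which has error at most $2\delta$. Otherwise run Algorithm 1 on $M=n^3$ samples. Its grid has $e^{O(n\log n)}$ points. By Hoeffding's inequality and a union bound, with high probability

$$|\mathcal E_{\mathcal D}^2-\mathcal E^2|=O\big(\sqrt{\log n}/n\big)$$

at every grid point. Theorem 2 then gives $\mathcal E_{\mathcal D}=O(n^{-1/3})$.

For the lower bound, apply Theorem 1 with $w=Lm$, $\mu=0$ and $M\in[n,2n)$. Use a guiding error $\delta'\le\delta$ of order $\min\{\delta,n^{-1/3}\}$ that satisfies (3). Let $\mathcal D$ be uniform on the resulting samples, whose guiding states can be prepared efficiently.

In the Yes case $\mathcal D$ is realizable, because the ansatz is admissible. In the No case every circuit of the ansatz has $\mathcal E_{\mathcal D}\ge\delta'/10$. The error of a given circuit can be computed classically from its light cones. A polynomial-time quantum learner that reaches $\delta'/20$ with probability $2/3$ would therefore distinguish the two cases, giving $\mathsf{NP}\subseteq\mathsf{BQP}$. ∎

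*Proof of Corollary 2.* If $\delta\le\mu/(16d^2)$, then $\mathcal E(I)\le\mu/(8d^2)$, and Theorem 3 gives exponential decay. This proves the first row. For the second, apply Theorem 1 with $w=Lm$. When $\delta\ge1200\mu$, every circuit in the No case has error at least $\delta/10-60\mu\ge\delta/20$, so reaching $\delta/100$ on realizable instances distinguishes the two cases. The third row follows from Theorem 2. ∎
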